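# BLACKWELL OPTIMALITY FOR CONTROLLED DIFFUSION PROCESSES IN AN UNCONTROLLED MARKOV ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a uniformly elliptic diffusion with controlled drift whose coefficients and reward rate depend on an observed Markov process, the environment. The environment is affected by neither the state nor the control. The diffusion satisfies growth conditions and an exponential Lyapunov bound, but no mixing is required of the environment, so the discounted reward need not have a Laurent series or even a bias term. We construct a stationary policy that is Blackwell optimal among all admissible controls whenever the Abel means of the law of the environment converge in total variation, however slowly. This condition is exact: if it fails at an initial state, then some scalar linear model has no Blackwell optimal control from that state, and no 0-discount optimal one. For each fixed model, the policy is also Blackwell optimal from almost every initial state under any invariant probability measure of the environment. The exceptional null set can be residual, even for smooth quasi-periodic data.

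*Keywords:* Controlled diffusions; random environment; Blackwell optimality; sensitive discount optimality; ergodic theorem

2020 Mathematics Subject Classification: Primary 93E20; 60J60

## 1. Introduction

A control is Blackwell optimal if, against any given competitor and from any given initial state, its discounted reward is at least as large for all sufficiently small discount rates. The criterion takes account of both the long run and the transient period, and it does not require a discount rate to be chosen. The standard existence proof expands the discounted reward in a Laurent series at rate zero and maximizes the coefficients one after another. For this it needs the whole system to approach equilibrium exponentially fast.

Many systems are driven by inputs, such as demand, prices, or weather, that mix slowly or not at all. We therefore study

$$\mathrm dX_t=b(\xi_t,X_t,u_t)\,\mathrm dt+\sigma(\xi_t,X_t)\,\mathrm dB_t,\tag{1.1}$$

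where $\xi$ is an observed, uncontrolled Markov process, independent of the Brownian motion $B$. It may be a Markov chain, a degenerate diffusion, or a deterministic flow. We ask exactly how much ergodicity of $\xi$ is needed for Blackwell optimal controls to exist.

The subject began with the finite models of Blackwell [2] and Veinott [22]. Dekker and Hordijk [6], [7] treated denumerable models, with the form of the criterion used here. Hordijk and Yushkevich [12] treated Borel models and nonstationary competitors, and Prieto-Rumeau [19] treated continuous-time chains. For diffusions, Puterman [20] considered a compact interval. Our starting point is the paper of Jasso-Fuentes and Hernández-Lerma [13], which concerns Blackwell optimality among stationary policies for exponentially ergodic diffusions in $\mathbb R^n$; see also [14]. The closest model to (1.1) is that of Jasso-Fuentes and Yin [15], where $\xi$ is a finite chain and the Laurent series remains available.

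Other routes to the optimality equations were developed by Cavazos-Cadena and Lasserre [5], under a Doeblin condition, and by Cao and Zhang [4], for finite models. For time-dependent chains, average optimality is studied in [11] and [23], and Cao [3] derives conditions for higher-order bias and Blackwell optimality. We know of no earlier characterization of the environments in which Blackwell optimal controls exist.

We assume compact actions, a bounded and uniformly elliptic diffusion matrix, and growth and Lyapunov conditions on $X$ (Assumptions 2.1 and 2.2). For this class of models we prove the following.

* Every model has a Blackwell optimal control from the environment state $y$ **if and only if** the measures $\alpha\int_0^\infty \mathrm e^{-\alpha t}\,\mathrm P_y(\xi_t\in\cdot)\,\mathrm dt$ converge in total variation as $\alpha\downarrow0$ (Theorem 5.2). For an irreducible countable chain, this means positive recurrence.
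* In each model, one stationary policy is Blackwell optimal among all admissible controls from all such $y$. It is also Blackwell optimal from almost every $y$ under any invariant probability measure of $\xi$. At these states we identify all Blackwell optimal controls (Theorem 5.1).

The second statement covers quasi-periodic forcing with no Diophantine condition. In the generality considered here, the difference between the discounted rewards of two stationary policies can oscillate between $-\infty$ and $+\infty$. Thus the Blackwell ordering has a greatest element although it is not a total ordering.

The proof has two parts. First, the gradient in $x$ of the discounted reward has a convergent power series in any environment, and this gradient suffices to rank the actions. Second, the ranking can fail to produce an optimal control, because a competitor may exploit near-ties at a finite total cost. We show that the ergodic theorem for $\xi$, with no rate, rules this out.

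Section 2 describes the model. Section 3 gives the power series and a difference formula, and Section 4 solves the associated Hamilton–Jacobi–Bellman (HJB) equations. The main theorems are in Section 5. Section 6 contains examples and Section 7 some final remarks.

Throughout, $\nabla$ is the gradient in $x$, $B_R(x)$ is an open ball, $B_R:=B_R(0)$, and $[\,\cdot\,]_{1/2;D}$ is the Hölder seminorm of exponent $\frac12$ on $D$. Constants $C$ may change from line to line, and subscripts indicate additional dependence.

## 2. Model definition and optimality criteria

Let $E$ be a separable metric space and $\Omega$ the set of right-continuous paths in $E$. Write $\xi_t$ for the coordinates, $\mathcal F_t:=\sigma(\xi_s,s\le t)$, and $\theta_t$ for the shifts. The *environment* is a family of probability measures $\mathrm P_y$ on $\Omega$, Borel in $y\in E$, such that $\mathrm P_y(\xi_0=y)=1$ and

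$$\mathrm E_y[\Phi\circ\theta_t\mid\mathcal F_t]=\mathrm E_{\xi_t}\Phi$$

for all bounded measurable $\Phi$ and $t\ge0$.

**Definition 2.1.** (*Regular states.*) For $\alpha>0$, let

$$\nu^y_\alpha:=\alpha\int_0^\infty \mathrm e^{-\alpha t}\,\mathrm P_y(\xi_t\in\cdot)\,\mathrm dt .$$

The state $y$ is *regular* if $\nu_\alpha^y$ converges in total variation as $\alpha\downarrow0$.

This is a form of asymptotic mean stationarity [9]. It holds, for instance, if $\mathrm P_y(\xi_t\in\cdot)$ converges in total variation or is periodic in $t$.

A *model* consists of an action set $U$ and Borel functions $b\colon E\times\mathbb R^n\times U\to\mathbb R^n$, $\sigma\colon E\times\mathbb R^n\to\mathbb R^{n\times d}$, and $r\colon E\times\mathbb R^n\times U\to\mathbb R$. Put $a:=\sigma\sigma^\top$ and

$$L^{y,u}h(x):=b(y,x,u)\cdot\nabla h(x)+\tfrac12\operatorname{tr}\big(a(y,x)\nabla^2h(x)\big).$$

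**Assumption 2.1.** *The set $U$ is a compact metric space, and $b$ and $r$ are continuous in $u$. For some $K\ge1$ and all values of the arguments,*

$$|b(y,x,u)|\le K(1+|x|),\qquad |\sigma|\le K,\qquad |\sigma(y,x)-\sigma(y,x')|\le K|x-x'|,\qquad a\ge K^{-1}I .$$

We interpret (1.1) in the weak sense, conditionally on the path of the environment.

**Definition 2.2.** (*Admissibility.*) An *admissible system* at $(y,x)$ consists of a filtered measurable space $(\Omega',\mathcal F'_t)$, a probability kernel $Q_\omega$ from $\Omega$ to $\Omega'$, and $(\mathcal F_t\otimes\mathcal F_t')$-progressive processes $X$ and $\beta$. We require that $X$ be continuous, that $\beta_t\in\operatorname{conv}b(\xi_t,X_t,U)$, and that

(a) $\omega\mapsto Q_\omega(A)$ be $\mathcal F_t$-measurable for each $A\in\mathcal F'_t$;

(b) for $\mathrm P_y$-almost every $\omega$, the process $X_t-x-\int_0^t\beta_s\,\mathrm ds$ be a $Q_\omega$-local martingale starting at $0$, with quadratic variation $\int_0^ta(\xi_s,X_s)\,\mathrm ds$.

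An *admissible control* is such a system together with a progressive $U$-valued process $u$ for which $\beta_t=b(\xi_t,X_t,u_t)$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation under $\mathrm P_y(\mathrm d\omega)Q_\omega(\mathrm d\omega')$.

Condition (a) says that the future of $\xi$ is not anticipated. Dependence on the whole past and auxiliary randomization are both allowed.

Let $\mathbb F$ be the set of *stationary policies*, that is, Borel maps $f\colon E\times\mathbb R^n\to U$. For a function $q(y,x,u)$, write $q^f(y,x):=q(y,x,f(y,x))$. Let $\mathcal D$ be the set of Borel maps $c$ with $c(y,x)\in\operatorname{conv}b(y,x,U)$.

For $c\in\mathcal D$ and $\omega\in\Omega$, the martingale problem with coefficients $c(\xi_t(\omega),x)$ and $a(\xi_t(\omega),x)$ is well posed [21]. Its solution is obtained from the driftless Lipschitz equation by Girsanov's theorem, and so depends measurably and nonanticipatively on $\omega$. Hence each $c\in\mathcal D$ defines an admissible system, and each $f\in\mathbb F$ defines an admissible control with $c=b^f$. The transition kernels $P^{c,\omega}_{s,t}$ are $\mathcal F_t$-measurable in $\omega$ and satisfy $P^{c,\omega}_{s,t}=P^{c,\theta_s\omega}_{0,t-s}$.

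### 2.1. Stability

**Assumption 2.2.** *There are $W\in C^2(\mathbb R^n)$ and $\kappa>0$ such that, after increasing $K$ if necessary,*

(a) *$W(x)\ge(1+|x|^2)^4$, $|\nabla W|\le KW$, and $L^{y,u}W\le KW$ for all $y$ and $u$;*

(b) *$\mathbb E\,W(X_t)\le K(\mathrm e^{-\kappa t}W(x)+1)$ for all $t\ge0$ and every admissible system at every $(y,x)$;*

(c) *$|r(y,x,u)|\le Kw(x)$, where $w:=W^{1/4}$.*

**Remark 2.1.** Part (b) follows from the Lyapunov inequality $L^{y,u}W\le-\kappa W+C$, as in [13]. For example, Assumption 2.2 holds if $x\cdot b\le-\kappa_0|x|+C$ for some $\kappa_0>0$ and $r$ grows polynomially in $x$, uniformly in $(y,u)$. One takes for $W$ a multiple of $\exp(\varepsilon\sqrt{1+|x|^2})$ with $\varepsilon$ small.

Unstable regimes are also allowed. By Itô's formula and the Markov property, (b) holds if $L^{y,u}W\le-k(y)W+C$, where $k$ is bounded and $\sup_y\mathrm E_y\exp(-\int_0^tk(\xi_s)\,\mathrm ds)\le C\mathrm e^{-\kappa t}$.

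By (a), $\mathrm e^{-Kt}W(X_t)$ is a $Q_\omega$-supermartingale. Together with (b) and Jensen's inequality, this gives, for $j=1,2$,

$$P^{c,\omega}_{s,t}w^j\le \mathrm e^{K(t-s)}w^j,\qquad \mathbb E\,w^j(X_t)\le K\big(\mathrm e^{-\kappa t/4}w^j(x)+1\big).\tag{2.1}$$

Let $\mathcal B_j$ be the space of Borel functions $F$ on $E\times\mathbb R^n$ with $\|F\|_j:=\sup|F|/w^j<\infty$. We often use the inequality $(1+|x|)^2\le2w(x)$.

### 2.2. Optimization problems

The $\alpha$-discounted reward of an admissible control at $(y,x)$ is

$$V_\alpha(y,x,u):=\mathbb E\int_0^\infty \mathrm e^{-\alpha t}r(\xi_t,X_t,u_t)\,\mathrm dt .$$

We abbreviate it to $V_\alpha(u)$ when $(y,x)$ is fixed.

**Definition 2.3.** (*Blackwell and $m$-discount optimality.*) An admissible control $u^*$ is *Blackwell optimal at $(y,x)$* if, for every admissible control $u$, there is an $\alpha^*=\alpha^*(y,x,u)>0$ such that

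$$V_\alpha(u^*)\ge V_\alpha(u)\quad\text{for }0<\alpha<\alpha^*.$$

For an integer $m\ge-1$, it is *$m$-discount optimal at $(y,x)$* if $\liminf_{\alpha\downarrow0}\alpha^{-m}[V_\alpha(u^*)-V_\alpha(u)]\ge0$ for every admissible control $u$.

Assumptions 2.1 and 2.2 are in force from now on. Sections 3 and 4 use no further property of the environment.

## 3. The relative power series

We first list the facts about parabolic equations that we need. Fix $c\in\mathcal D$ and $\omega\in\Omega$, and write $P_{s,t}:=P^{c,\omega}_{s,t}$. Let $\mathcal L_s$ be the corresponding generator. Its leading coefficients are measurable in time and uniformly Lipschitz in space. The constants below do not depend on $c$ or $\omega$.

**(P1)** If $\phi(x)$ and $g(t,x)$ are Borel and bounded by a multiple of $w(x)$, and $\alpha\ge0$, then

$$v(s,\cdot):=\mathrm e^{-\alpha(T-s)}P_{s,T}\phi+\int_s^T\mathrm e^{-\alpha(t-s)}P_{s,t}\,g(t,\cdot)\,\mathrm dt$$

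is continuous on $[0,T)\times\mathbb R^n$, lies in $W^{1,2}_{p,\mathrm{loc}}$ there for every finite $p$, and solves $\partial_sv+\mathcal L_sv-\alpha v+g=0$.

**(P2)** If such a function solves $\partial_sv+\mathcal L_sv=0$ in $D=[0,\rho^2)\times B_\rho(x)$, where $\rho\le(1+|x|)^{-1}$, then

$$\rho\sup_{B_{\rho/2}(x)}|\nabla v(0,\cdot)|+\rho^{3/2}[\nabla v(0,\cdot)]_{1/2;B_{\rho/2}(x)}\le C\sup_D|v| .$$

**(P3)** For each $R$ there is an $\eta\in(0,1)$ such that $P_{0,T}(x,\cdot)\ge\eta P_{1/2,T}(0,\cdot)$ for $|x|\le R$ and $T\ge1$.

**(P4)** For an admissible system under $Q_\omega$, Itô's formula holds for functions in $W^{1,2}_{p,\mathrm{loc}}$ with $p>n+2$. If $\tau:=\inf\{t\ge s:|X_t|\ge R\}$ and $g\ge0$ is Borel, then

$$\mathrm E^{Q_\omega}\int_s^{(s+1)\wedge\tau}g(t,X_t)\,\mathrm dt\le C_R\|g\|_{L^{n+1}((s,s+1)\times B_R)} .$$

Statement (P4) consists of the Itô–Krylov formula and Krylov's estimate [16, Sections 2.2 and 2.10]. For bounded drift, $\phi\in C_c^\infty$, and bounded compactly supported $g$, statement (P1) follows from the $W^{1,2}_p$ solvability of the Cauchy problem [17] and (P4). The interior $W^{1,2}_p$ estimates [17] extend it to the general case by truncation and a monotone class argument. The same estimates and the Sobolev embedding give (P2), because the drift is bounded by $2K$ once $D$ is scaled to unit size. Finally, (P3) is the Harnack inequality [18] applied to $P_{s,T}\mathbf 1_A$.

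For $F\in\mathcal B_2$, define

$$S^c_tF(y,x):=\mathrm E_y\big[P^{c,\omega}_{0,t}F(\xi_t,\cdot)(x)\big],\qquad Z_t^cF(y,x):=S^c_tF(y,x)-S^c_tF(y,0).$$

By the Markov property, $S^c_t$ is a semigroup, namely that of $(\xi,X)$. It preserves the functions of $y$ alone, so $Z^c_t$ annihilates them. Consequently,

$$Z^c_{t+s}=Z^c_tZ^c_s .\tag{3.1}$$

Although $S_t^c$ need not converge, $Z_t^c$ decays exponentially. The proof adapts the contraction argument of Hairer and Mattingly [10] to two copies of $X$ in the same environment.

**Lemma 3.1.** *There is a $\delta>0$ such that, uniformly in $c\in\mathcal D$, $y\in E$, and $t>0$,*

$$\|Z^c_tF\|_j\le C\mathrm e^{-\delta t}\|F\|_j,\qquad j=1,2,\tag{3.2}$$

$$|\nabla Z^c_tF(y,x)|\le C\mathrm e^{-\delta t}(1+t^{-1/2})(1+|x|)w(x)\|F\|_1,\tag{3.3}$$

$$[\nabla Z^c_tF(y,\cdot)]_{1/2;B_R}\le C_R\,\mathrm e^{-\delta t}(1+t^{-3/4})\|F\|_1.\tag{3.4}$$

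*Proof.* Choose $T\ge1$ with $K\mathrm e^{-\kappa T/4}\le\frac14$. Take $\eta$ from (P3) with $R=\sqrt{8K}$, and put $\varepsilon:=\eta/(2K)$. With $\Sigma:=w^j(x)+w^j(x')$, define the seminorm

$$\langle F\rangle:=\sup_{y,x,x'}\frac{|F(y,x)-F(y,x')|}{2+\varepsilon\Sigma}.$$

Suppose that $\langle F\rangle\le1$. For each $\omega$, use a maximal coupling of $P_{0,T}(x,\cdot)$ and $P_{0,T}(x',\cdot)$ to bound the difference of the two integrals of $F(\xi_T,\cdot)$. Averaging this bound over $\omega$ and using (2.1), we obtain

$$|S_T^cF(y,x)-S_T^cF(y,x')|\le2-2\eta\mathbf 1_{\{|x|,|x'|\le R\}}+\tfrac14\varepsilon\Sigma+2\varepsilon K .$$

If $|x|,|x'|\le R$, the right-hand side is at most $(1-\eta/2)(2+\varepsilon\Sigma)$. Otherwise $\Sigma\ge8K$, so $\varepsilon\Sigma\ge4\eta$, and the right-hand side is at most

$$2+\tfrac12\varepsilon\Sigma\le\frac{1+\eta}{1+2\eta}\,(2+\varepsilon\Sigma).$$

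Thus $S^c_T$ contracts $\langle\cdot\rangle$ by a fixed factor smaller than $1$. Also $\langle S_t^cF\rangle\le C\|F\|_j$ by (2.1), and $\|Z^c_tF\|_j\le C\langle S^c_tF\rangle$. This proves (3.2).

Now let $|\phi|\le w$. Since $|\nabla W|\le KW$, we have $w\le Cw(x)$ on $B_1(x)$. Apply (P2) to $P_{s,t}\phi$ with $\rho=\min\{\sqrt t,(1+|x|)^{-1}\}$. By (2.1), for every $\omega$,

$$|\nabla P_{0,t}\phi(x)|\le C\mathrm e^{Kt}(1+t^{-1/2})(1+|x|)w(x),\qquad[\nabla P_{0,t}\phi]_{1/2;B_R}\le C_R\,\mathrm e^{Kt}(1+t^{-3/4}).\tag{3.5}$$

Averaging gives (3.3) and (3.4) for $t\le1$. For $t>1$, write $Z^c_t=Z^c_1Z^c_{t-1}$ and use (3.2). ∎

Define the resolvent and the *relative resolvent* by

$$R^c_\alpha:=\int_0^\infty \mathrm e^{-\alpha t}S^c_t\,\mathrm dt\quad(\alpha>0),\qquad G^c_\alpha:=\int_0^\infty \mathrm e^{-\alpha t}Z^c_t\,\mathrm dt\quad(\alpha\ge0).$$

Put $G_c:=G^c_0$. When $c=b^f$ we write $f$ in place of $c$. In particular, $V_\alpha(\cdot,\cdot,f)=R^f_\alpha r^f$.

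Call a family of Borel functions $h(y,x)$, each of class $C^1$ in $x$, *tame* if

$$|h|\le Cw,\qquad|\nabla h|\le C(1+|x|)w,\qquad\sup_y\,[\nabla h(y,\cdot)]_{1/2;B_R}\le C_R,$$

with constants common to the family. By Lemma 3.1, the functions $G^c_\alpha F$ with $\alpha\ge0$, $c\in\mathcal D$, and $\|F\|_1\le1$ form a tame family. So do the functions $R_\alpha^cF$ for a fixed $\alpha>0$. If a tame sequence converges pointwise, then its limit is tame and the gradients converge pointwise. This follows from the Arzelà–Ascoli theorem, applied separately for each $y$.

The next result is the counterpart of [13, Theorem 3.1], and it rests on the same computation.

**Theorem 3.1.** *For $c\in\mathcal D$, $F\in\mathcal B_1$, and $0<\alpha<\delta$,*

$$R^c_\alpha F(y,x)-R^c_\alpha F(y,0)=\sum_{k=0}^\infty(-\alpha)^kG_c^{k+1}F(y,x).\tag{3.6}$$

*The series may be differentiated termwise in $x$, and*

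$$|\nabla G_c^{k+1}F|\le C\delta^{-k}(1+|x|)\,w\,\|F\|_1 .\tag{3.7}$$

*Proof.* By (3.1), (3.2), and Fubini's theorem, $G_c^{k+1}=\int_0^\infty(t^k/k!)\,Z^c_t\,\mathrm dt$. The left-hand side of (3.6) is $G^c_\alpha F$. Expanding $\mathrm e^{-\alpha t}$ in its definition gives (3.6), because $\int_0^\infty \mathrm e^{(\alpha-\delta)t}\,\mathrm dt<\infty$. Integrating (3.3) against $t^k/k!$ gives (3.7), which justifies termwise differentiation. ∎

We have no expansion of $R^c_\alpha F(y,0)$. The following difference formula shows that none is needed.

**Proposition 3.1.** *Let $c\in\mathcal D$, $F\in\mathcal B_1$, $\alpha>0$, and $V:=R^c_\alpha F$. For every admissible system at $(y,x)$,*

$$V(y,x)=\mathbb E\int_0^\infty \mathrm e^{-\alpha t}\big[F+(c-\beta_t)\cdot\nabla V\big](\xi_t,X_t)\,\mathrm dt .\tag{3.8}$$

*In particular, for every $c'\in\mathcal D$,*

$$V=R^{c'}_\alpha\big[F+(c-c')\cdot\nabla V\big].\tag{3.9}$$

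*Proof.* Fix $T>0$. For each $\omega$, let $v^\omega$ be the function in (P1) with terminal time $T+1$, terminal value $\phi=V(\xi_{T+1},\cdot)$, and $g(t,\cdot)=F(\xi_t,\cdot)$. By (2.1) and (3.5), on $[0,T]\times\mathbb R^n$ we have

$$|v^\omega|\le C'w,\qquad |\nabla v^\omega|\le C'(1+|x|)w,$$

with $C'$ independent of $\omega$. Thus $|\sigma^\top\nabla v^\omega|^2$ is bounded by a multiple of $W$, and the stochastic integral in Itô's formula is a martingale. Hence

$$v^\omega(0,x)=\mathrm E^{Q_\omega}\Big[\mathrm e^{-\alpha T}v^\omega(T,X_T)+\int_0^T\mathrm e^{-\alpha t}\big\{F(\xi_t,X_t)+(c(\xi_t,X_t)-\beta_t)\cdot\nabla v^\omega(t,X_t)\big\}\,\mathrm dt\Big].$$

For fixed $(t,z)$, the variable $v^\omega(t,z)$ is a function of $\theta_t\omega$. By the Markov property, its conditional expectation given $\mathcal F_t$ is

$$\Big(\mathrm e^{-\alpha(T+1-t)}S^c_{T+1-t}V+\int_0^{T+1-t}\mathrm e^{-\alpha s}S^c_sF\,\mathrm ds\Big)(\xi_t,z)=V(\xi_t,z).$$

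By dominated convergence of difference quotients, the conditional expectation of $\nabla v^\omega(t,z)$ is $\nabla V(\xi_t,z)$.

Definition 2.2(a) implies that the law of $(X_t,\beta_t)$ under $Q_\omega$ is $\mathcal F_t$-measurable. Therefore, when we integrate the identity above with respect to $\mathrm P_y$, we may replace $v^\omega(t,\cdot)$ and its gradient by $V(\xi_t,\cdot)$ and its gradient. The resulting integrand is bounded by a multiple of $\mathrm e^{-\alpha t}w^2(X_t)$, and $V\in\mathcal B_1$. Letting $T\to\infty$ and using (2.1) gives (3.8). ∎

## 4. The relative HJB equations

Let $A(y,x)\subset U$ be a measurable correspondence with nonempty compact values. Let $q(y,x,u)$ be Borel, continuous in $u$, and bounded by a multiple of $w(x)$. For a tame function $h$, put

$$H[h](y,x):=\max_{u\in A(y,x)}\{q(y,x,u)+b(y,x,u)\cdot\nabla h(y,x)\}.$$

By the measurable maximum theorem [1, Theorem 18.19], $H[h]$ is Borel, and the maximizing actions form a measurable correspondence with nonempty compact values. This correspondence has Borel selectors, which we call *maximizers for $h$*.

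**Proposition 4.1.** *There is a tame function $h$ such that $h=G_fq^f$ for every maximizer $f$ for $h$.*

Formally, $h$ solves $\mathcal Ah+\max_{u\in A}\{q+L^{y,u}h\}=\gamma(y)$, where $\mathcal A$ is the generator of $\xi$. Thus a function of the environment takes the place of the constant gain. We do not use this differential form.

*Proof.* **Step 1: a positive discount rate.** Fix $\alpha>0$ and a Borel selector $f_0$ of $A$. We use policy iteration: $v_i:=R_\alpha^{f_i}q^{f_i}$, and $f_{i+1}$ is a maximizer for $v_i$. By (3.9),

$$v_i=R_\alpha^{f_{i+1}}\big[q^{f_i}+(b^{f_i}-b^{f_{i+1}})\cdot\nabla v_i\big]\le R_\alpha^{f_{i+1}}q^{f_{i+1}}=v_{i+1}.$$

The sequence is tame and increasing, so it converges pointwise, together with its gradients, to a tame function $v$. For any $c\in\mathcal D$, (3.9) also gives

$$v_{i+1}=R^c_\alpha\big[H[v_i]+b^{f_{i+1}}\cdot(\nabla v_{i+1}-\nabla v_i)-c\cdot\nabla v_{i+1}\big].$$

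The functions in brackets are bounded in $\mathcal B_2$. By dominated convergence, $v=R^c_\alpha[H[v]-c\cdot\nabla v]$. Hence $h_\alpha(y,x):=v(y,x)-v(y,0)$ satisfies

$$h_\alpha=G^c_\alpha\big[H[h_\alpha]-c\cdot\nabla h_\alpha\big]\quad\text{for every }c\in\mathcal D.\tag{4.1}$$

If $f$ is a maximizer for $h_\alpha$, then the choice $c=b^f$ gives $h_\alpha=G^f_\alpha q^f$. Therefore the whole family $\{h_\alpha:\alpha>0\}$ is tame.

**Step 2: the limit $\alpha\downarrow0$.** There is no compactness in the variable $y$, so we prove a Cauchy estimate. Let $f$ and $f'$ be maximizers for $h_\alpha$ and $h_{\alpha'}$, and put $p:=\nabla h_\alpha-\nabla h_{\alpha'}$. Then

$$b^{f'}\cdot p\le H[h_\alpha]-H[h_{\alpha'}]\le b^f\cdot p .$$

Hence some Borel convex combination $c$ of $b^f$ and $b^{f'}$ satisfies $H[h_\alpha]-H[h_{\alpha'}]=c\cdot p$. For this $c\in\mathcal D$,

$$F:=H[h_\alpha]-c\cdot\nabla h_\alpha=H[h_{\alpha'}]-c\cdot\nabla h_{\alpha'},$$

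and $\|F\|_2\le C$ by tameness. From (4.1) and (3.2),

$$\|h_\alpha-h_{\alpha'}\|_2=\|G^c_\alpha F-G^c_{\alpha'}F\|_2\le C\int_0^\infty|\mathrm e^{-\alpha t}-\mathrm e^{-\alpha't}|\,\mathrm e^{-\delta t}\,\mathrm dt\le C|\alpha-\alpha'|.$$

So $h_\alpha$ converges pointwise, together with its gradient, to a tame function $h$.

Now fix $c\in\mathcal D$ in (4.1). The bracket converges pointwise and stays bounded in $\mathcal B_2$. Its image under $Z^c_t$ therefore converges pointwise for each $t$, and (3.2) provides an integrable bound in $t$. It follows that $h=G_c[H[h]-c\cdot\nabla h]$. Taking $c=b^f$, with $f$ a maximizer for $h$, completes the proof. ∎

We now apply Proposition 4.1 repeatedly, following the nested scheme of [22] and [13]. Set $U^{-1}:=U$ and $q_0:=r$. For $k\ge0$, let $h^k$ be the function given by the proposition for $A=U^{k-1}$ and $q=q_k$. For all $u\in U$, define the *$k$th discrepancy*

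$$\psi_k(y,x,u):=\max_{u'\in U^{k-1}(y,x)}\{q_k+b\cdot\nabla h^k\}(y,x,u')-\{q_k+b\cdot\nabla h^k\}(y,x,u).$$

Then put

$$U^k(y,x):=\{u\in U^{k-1}(y,x):\psi_k(y,x,u)=0\},\qquad q_{k+1}:=-h^k .$$

Note that $\psi_k\ge0$ on $U^{k-1}$, while $\psi_k$ may be negative elsewhere. Let $U^\infty:=\bigcap_kU^k$, and let $\mathbb F_\infty$ be the set of Borel selectors of $U^\infty$.

**Theorem 4.1.** *The set $\mathbb F_\infty$ is nonempty, and $|\psi_k|\le C\delta^{-k}w^2$ for all $k$. If $f\in\mathbb F_\infty$, $0<\alpha<\delta$, and $u$ is an admissible control at any $(y,x)$, then*

$$V_\alpha(f)-V_\alpha(u)=\sum_{k=0}^\infty\alpha^k\,\mathbb E\int_0^\infty \mathrm e^{-\alpha t}\psi_k(\xi_t,X_t,u_t)\,\mathrm dt .\tag{4.2}$$

*Proof.* A decreasing intersection of measurable correspondences with nonempty compact values is again of this kind, and it has a Borel selector [1, Lemma 18.4 and Theorem 18.13]. So $\mathbb F_\infty\ne\emptyset$.

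A policy $f\in\mathbb F_\infty$ is a maximizer at every level. Hence $h^0=G_fr^f$ and $h^{k+1}=-G_fh^k$, that is, $h^k=(-1)^kG_f^{k+1}r^f$. Theorem 3.1 gives $\nabla V_\alpha(\cdot,\cdot,f)=\sum_k\alpha^k\nabla h^k$. Moreover,

$$\psi_0=r^f-r+(b^f-b)\cdot\nabla h^0,\qquad\psi_k=(b^f-b)\cdot\nabla h^k\quad(k\ge1).$$

The bound on $\psi_k$ now follows from (3.7). To obtain (4.2), apply (3.8) with $c=b^f$ and $F=r^f$, and subtract $V_\alpha(u)$. ∎

## 5. Blackwell optimality

The sequence $(\psi_0,\psi_1,\dots)$ is lexicographically nonnegative at every point, but this does not determine the sign of (4.2). The time integral of $\psi_m$ may be finite while the discounted integral of $\psi_{m+1}$ is of order $-1/\alpha$. The two terms then have the same size. The next lemma is used to exclude this.

Let $\Gamma(y,\cdot):=\nu_1^y$. This is a Markov kernel, and the resolvent equation gives

$$\nu^y_\alpha=\alpha\sum_{k=0}^\infty(1-\alpha)^k\,\Gamma^{k+1}(y,\cdot),\qquad0<\alpha\le1.\tag{5.1}$$

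Call a Borel subset of $E$ *full* if it contains every regular state and has measure $1$ under every invariant probability measure of $\xi$. A countable intersection of full sets is full.

**Lemma 5.1.** *Let $e_N\in\mathcal B_2$ decrease pointwise to $0$. There is a full set $E'$ such that, for $y\in E'$ and $x\in\mathbb R^n$,*

$$\lim_{N\to\infty}\limsup_{\alpha\downarrow0}\ \sup_u\ \alpha\,\mathbb E\int_0^\infty \mathrm e^{-\alpha t}e_N(\xi_t,X_t)\,\mathrm dt=0,$$

*where the supremum is over the admissible controls at $(y,x)$.*

*Proof.* For each integer $R\ge1$, the bounded functions $g_{N,R}(y):=\int_{B_R}e_N(y,z)^{n+1}\,\mathrm dz$ decrease to $0$ as $N\to\infty$. Let

$$E':=\Big\{y:\ \lim_{N\to\infty}\limsup_{\alpha\downarrow0}\nu_\alpha^y(g_{N,R})=0\text{ for all }R\Big\}.$$

This set is Borel, because $\nu^y_\alpha(g_{N,R})$ is continuous in $\alpha$. It contains each regular state, by dominated convergence for the limit measure.

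Let $\pi$ be an invariant probability measure, so that $\pi\Gamma=\pi$. By the pointwise ergodic theorem [8, Theorem VIII.6.6], the Cesàro means of $\Gamma^kg_{N,R}$ converge $\pi$-almost everywhere to a function $g^*_{N,R}$ with $\pi(g^*_{N,R})=\pi(g_{N,R})$. By (5.1), $\nu^y_\alpha(g_{N,R})$ has the same limit. The functions $g_{N,R}^*$ decrease in $N$ and their integrals tend to $0$. Thus $\pi(E')=1$, and $E'$ is full.

Now fix an admissible control at $(y,x)$, and let $\tau_i:=\inf\{t\ge i:|X_t|\ge R\}$ for $i=0,1,\dots$. Since $\mathrm e^{-Kt}W(X_t)$ is a supermartingale, Assumption 2.2 gives

$$\mathbb P(\tau_i\le i+1)\le \mathrm e^KR^{-8}\,\mathbb E\,W(X_i)\le C_xR^{-8}.$$

For times after $\tau_i$, use the Cauchy–Schwarz inequality and $e_N^2\le\|e_1\|_2^2\,W$. For times before $\tau_i$, use (P4). This yields

$$\mathbb E\int_i^{i+1}e_N(\xi_t,X_t)\,\mathrm dt\le C_xR^{-4}+C_R\,\mathrm E_y\Big[\Big(\int_i^{i+1}g_{N,R}(\xi_t)\,\mathrm dt\Big)^{1/(n+1)}\Big].$$

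The weights $p_i:=(1-\mathrm e^{-\alpha})\mathrm e^{-\alpha i}$ sum to $1$. For $\alpha\le1$ and $t\in[i,i+1]$, they satisfy $p_i/3\le\alpha \mathrm e^{-\alpha t}\le2p_i$. Summing with these weights and using Jensen's inequality, we get

$$\alpha\,\mathbb E\int_0^\infty \mathrm e^{-\alpha t}e_N(\xi_t,X_t)\,\mathrm dt\le C_xR^{-4}+C_R\,\nu^y_\alpha(g_{N,R})^{1/(n+1)} .$$

The constants do not depend on the control, on $N$, or on $\alpha$. For $y\in E'$, let $\alpha\downarrow0$, then $N\to\infty$, and then $R\to\infty$. ∎

The *order* of an admissible control is the least $m\ge0$ such that $u_t\notin U^m(\xi_t,X_t)$ on a set of positive $\mathrm dt\otimes\mathbb P$-measure. If there is no such $m$, the order is infinite. This means that $u_t\in U^\infty(\xi_t,X_t)$ almost everywhere.

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold. There is a Borel set $E_*\subset E$, containing every regular state and having measure $1$ under every invariant probability measure of $\xi$, such that the following hold for all $y\in E_*$, $x\in\mathbb R^n$, and $f\in\mathbb F_\infty$.*

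(i) *If $u$ has infinite order, then $V_\alpha(u)=V_\alpha(f)$ for all $\alpha>0$. If $u$ has finite order $m$, then*

$$\liminf_{\alpha\downarrow0}\alpha^{-m}[V_\alpha(f)-V_\alpha(u)]\ge\mathbb E\int_0^\infty\psi_m(\xi_t,X_t,u_t)\,\mathrm dt\in(0,\infty].\tag{5.2}$$

(ii) *The stationary policy $f$ is Blackwell optimal at $(y,x)$. For an admissible control at $(y,x)$, the following are equivalent: it is Blackwell optimal; it is $m$-discount optimal for every $m$; it has infinite order.*

(iii) *$\sup_uV_\alpha(u)-V_\alpha(f)\to0$ as $\alpha\downarrow0$.*

*Proof.* For integers $m\ge0$ and $N\ge1$, put

$$e_{m,N}(y,x):=\max_{u\in U^{m-1}(y,x)}\big(-\psi_{m+1}-N\psi_m\big)^+(y,x,u).$$

These functions belong to $\mathcal B_2$. Fix $(y,x)$. The functions being maximized are continuous on the compact set $U^{m-1}(y,x)$, and they decrease in $N$ because $\psi_m\ge0$ there. They tend to $0$ wherever $\psi_m>0$. Wherever $\psi_m=0$, we have $u\in U^m(y,x)$, so $\psi_{m+1}\ge0$ and they vanish. By Dini's theorem, $e_{m,N}(y,x)\downarrow0$. Let $E_*$ be the intersection over $m$ of the full sets that Lemma 5.1 gives for these sequences.

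(i) If $u$ has infinite order, every term of (4.2) vanishes. The equality extends from $0<\alpha<\delta$ to all $\alpha>0$, since both sides are Laplace transforms of bounded functions.

Next suppose only that $u_t\in U^{m-1}(\xi_t,X_t)$ almost everywhere. Along the controlled process we then have $\psi_k=0$ for $k<m$, as well as

$$\psi_m\ge0,\qquad\psi_{m+1}\ge-N\psi_m-e_{m,N}.$$

For $\alpha\le\delta/2$, the terms of (4.2) with $k\ge m+2$ have total absolute value at most $C_{m,x}\alpha^{m+1}$, by Theorem 4.1 and (2.1). Put $I(\alpha):=\mathbb E\int_0^\infty \mathrm e^{-\alpha t}\psi_m(\xi_t,X_t,u_t)\,\mathrm dt$. Then

$$\alpha^{-m}[V_\alpha(f)-V_\alpha(u)]\ge(1-N\alpha)I(\alpha)-\alpha\,\mathbb E\int_0^\infty \mathrm e^{-\alpha t}e_{m,N}(\xi_t,X_t)\,\mathrm dt-C_{m,x}\alpha .\tag{5.3}$$

By monotone convergence, $I(\alpha)\uparrow I(0)$ as $\alpha\downarrow0$. If $u$ has order $m$, then $I(0)>0$. Let $\alpha\downarrow0$ in (5.3), and then let $N\to\infty$. Lemma 5.1 gives (5.2).

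(ii) By (i), $f$ is Blackwell optimal, and so is every control of infinite order. Blackwell optimality implies $m$-discount optimality for every $m$. By (5.2), a control of finite order $m$ is not $m$-discount optimal.

(iii) For $m=0$, inequality (5.3) holds for every admissible control, and its first term on the right is nonnegative when $\alpha<1/N$. The claim follows because Lemma 5.1 is uniform in the control. ∎

We turn to the converse. For a bounded Borel function $\varphi\ge0$ on $E$, consider the model

$$\mathrm dX_t=(u_t-X_t)\,\mathrm dt+\mathrm dB_t,\qquad U=[0,1],\qquad r(y,x,u)=u-x-\varphi(y)u .\tag{5.4}$$

Its dynamics are a case of the linear system in [13, Section 6]. It satisfies Assumptions 2.1 and 2.2 in every environment, with $W=(1+x^2)^4$. Taking Laplace transforms in the linear equation for $\mathbb EX_t$, we find that

$$V_\alpha(y,x,u)=-\frac{x}{1+\alpha}+\mathbb E\int_0^\infty \mathrm e^{-\alpha t}u_t\Big(\frac{\alpha}{1+\alpha}-\varphi(\xi_t)\Big)\mathrm dt .\tag{5.5}$$

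**Lemma 5.2.** *Suppose that $\varphi(\xi_t)>0$ holds $\mathrm dt\otimes \mathrm P_y$-almost everywhere. Suppose also that there are $\vartheta>0$ and positive sequences $\alpha_k\to0$ and $\varepsilon_k\to0$ such that*

$$\nu^y_{\alpha_k}\{\varphi\le\varepsilon_k\alpha_k\}\ge\vartheta\quad\text{for all }k.\tag{5.6}$$

*Then, for every $x$, the model (5.4) has no 0-discount optimal control at $(y,x)$.*

*Proof.* Suppose that $u$ is 0-discount optimal. For $T>0$, the process $u'_t:=\mathbf 1_{\{t>T\}}\int u_t\,\mathrm dQ_\omega$ is $(\mathcal F_t)$-progressive and $U$-valued, so it defines an admissible control. By (5.5),

$$\lim_{\alpha\downarrow0}[V_\alpha(u)-V_\alpha(u')]=-\mathbb E\int_0^Tu_t\varphi(\xi_t)\,\mathrm dt .$$

This limit must be nonnegative for every $T$. Hence $u=0$ almost everywhere.

Choose $M$ with $\mathrm e^{-M}\le\vartheta/2$, and pass to a subsequence for which $M\sum_k\varepsilon_k\le\vartheta/4$. Let $u''_t:=1$ if, for some $k$, both $t\le M/\alpha_k$ and $\varphi(\xi_t)\le\varepsilon_k\alpha_k$. Otherwise let $u''_t:=0$. Then

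$$\int_0^\infty u''_t\varphi(\xi_t)\,\mathrm dt\le M\sum_k\varepsilon_k\le\frac\vartheta4,\qquad\alpha_k\,\mathbb E\int_0^\infty \mathrm e^{-\alpha_kt}u''_t\,\mathrm dt\ge\vartheta-\mathrm e^{-M}\ge\frac\vartheta2 .$$

By (5.5), $\liminf_k[V_{\alpha_k}(u'')-V_{\alpha_k}(u)]\ge\vartheta/4$. This contradicts the optimality of $u$. ∎

**Lemma 5.3.** *If $y$ is not regular, then there are Borel sets $A_k\downarrow\emptyset$, numbers $\alpha_k\downarrow0$ in $(0,1]$, and $\vartheta>0$ such that $\nu^y_{\alpha_k}(A_k)\ge\vartheta$ for all $k$.*

*Proof.* We use the classical argument for the mean ergodic theorem [24, Chapter VIII]. Let $\mu_i:=\nu^y_{1/i}$, and suppose that the family $\{\mu_i\}$ is uniformly countably additive. By [8, Theorem IV.9.1], a subsequence converges to some $\mu$ in the weak topology of the Banach space of finite signed measures.

On this space, the operator $M_\alpha:=\alpha\sum_{k\ge0}(1-\alpha)^k\Gamma^k$ is a contraction that commutes with $\Gamma$, and $\|(I-\Gamma)M_\alpha\|\le2\alpha$. By (5.1), $\nu_\alpha^y=\mu_1M_\alpha$. It follows that $\mu\Gamma=\mu$.

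Each measure $\mu_1-\mu_i=\mu_1(I-M_{1/i})$ lies in the norm closure of the range of $I-\Gamma$. This subspace is weakly closed, so it contains $\mu_1-\mu$. On this subspace $M_\alpha\to0$ strongly. Therefore

$$\|\nu^y_\alpha-\mu\|=\|(\mu_1-\mu)M_\alpha\|\to0,$$

and $y$ is regular, contrary to the hypothesis.

Thus uniform countable additivity fails. There are sets $A_k\downarrow\emptyset$, a number $\vartheta>0$, and indices $i_k$ with $\mu_{i_k}(A_k)\ge\vartheta$. Since each $\mu_i$ is countably additive, $i_k\to\infty$. Pass to an increasing subsequence and put $\alpha_k:=1/i_k$. ∎

**Theorem 5.2.** *For any environment and any $y\in E$, the following are equivalent.*

(a) *The measures $\nu^y_\alpha$ converge in total variation as $\alpha\downarrow0$.*

(b) *Every model satisfying Assumptions 2.1 and 2.2 has a stationary policy that is Blackwell optimal at $(y,x)$ for all $x$.*

(c) *For every Borel function $\varphi\colon E\to(0,1]$, the model (5.4) has a 0-discount optimal admissible control at $(y,0)$.*

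*Proof.* Theorems 4.1 and 5.1 show that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails, and take $A_k$ and $\alpha_k$ from Lemma 5.3. Put $\varphi:=1$ outside $A_1$ and $\varphi:=\alpha_k/k$ on $A_k\setminus A_{k+1}$. Since $\bigcap_kA_k=\emptyset$, this defines a Borel function $E\to(0,1]$. It satisfies $\varphi\le\alpha_k/k$ on $A_k$, so (5.6) holds with $\varepsilon_k=1/k$. By Lemma 5.2, (c) fails. ∎

**Corollary 5.1.** *Let $\xi$ be an irreducible, nonexplosive Markov chain on a countable set, and let $y$ be any state. Statement (b) of Theorem 5.2 holds if and only if $\xi$ is positive recurrent.*

*Proof.* In the positive recurrent case, $\nu^y_\alpha(\{z\})$ tends to the stationary probability of $z$, and Scheffé's lemma gives convergence in total variation. Otherwise $\nu^y_\alpha(\{z\})\to0$ for every $z$, so $y$ is not regular. ∎

## 6. Examples

All three examples are based on (5.4). The first shows that Theorem 5.1 applies where there is no Laurent series.

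**Example 6.1.** (*A slowly mixing chain.*) Let $E=\{0,1,2,\dots\}$ and $\lambda_i:=4^{-i^2}$. The chain jumps from $0$ to $i\ge1$ at rate $2^{-i}\lambda_i$, and from $i$ to $0$ at rate $\lambda_i$. It is positive recurrent, so every state is regular.

Let $\chi(0):=\frac13$ and $\chi(i):=(-1)^i$ for $i\ge1$. Write $\rho(\alpha)$ for the Laplace transform of $\mathrm P_0(\xi_t=0)$. The transform of $\mathrm P_0(\xi_t=i)$ is $\rho(\alpha)2^{-i}\lambda_i/(\alpha+\lambda_i)$. Hence $\frac12\le\alpha\rho(\alpha)\le1$, and

$$\hat\chi(\alpha):=\int_0^\infty \mathrm e^{-\alpha t}\,\mathrm E_0\chi(\xi_t)\,\mathrm dt=-\rho(\alpha)\sum_{i\ge1}(-2)^{-i}\frac{\alpha}{\alpha+\lambda_i}.$$

In particular, $\alpha\hat\chi(\alpha)\to0$. At $\alpha_k:=\sqrt{\lambda_k\lambda_{k+1}}$, the sum equals $-\frac13(-2)^{-k}+O(4^{-k})$. So $\hat\chi(\alpha_k)$ eventually alternates in sign, and $|\hat\chi(\alpha_k)|=\alpha_k^{-1+o(1)}$.

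Take $\varphi\equiv1$ and the stationary policies $f_\pm:=(1\pm\chi)/2$. By (5.5), at $y=0$,

$$V_\alpha(f_+)-V_\alpha(f_-)=-\hat\chi(\alpha)/(1+\alpha).$$

This has upper limit $+\infty$ and lower limit $-\infty$, so the two policies are incomparable. If $\chi(y)$ is added to the reward rate, the Blackwell optimal policy $f\equiv0$ has discounted reward $\hat\chi(\alpha)-x/(1+\alpha)$. This has no expansion of the form $g/\alpha+O(1)$.

**Example 6.2.** (*A decaying input.*) Let $E=[0,1]$, $\xi_t=y\mathrm e^{-t}$, and $\varphi(y)=y$. For $y>0$ we have $\varphi(\xi_t)>0$ and $\nu_\alpha^y\{\varphi\le\alpha^2\}\to1$. By Lemma 5.2, there is no 0-discount optimal control. Here the data are polynomial and $\xi_t$ converges exponentially fast. Thus weak convergence, however rapid, cannot replace convergence in total variation.

**Example 6.3.** (*Quasi-periodic forcing.*) Let $E=\mathbb R^2/\mathbb Z^2$ and $\xi_t=y+t(1,\gamma)$, with $\gamma$ irrational. By Theorem 5.1, every model satisfying our assumptions has a stationary policy that is Blackwell optimal for Lebesgue-almost every phase $y$. On the other hand, $\nu_\alpha^y$ is carried by a null set and converges weakly to Lebesgue measure, so no phase is regular. By Theorem 5.2, every phase is exceptional for some model.

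One smooth model can have a residual set of exceptional phases. Let $J$ be a closed, nowhere dense subset of the circle with positive length, and put

$$D:=\{(0,s)+t(1,\gamma):s\in J,\ 0\le t\le\tfrac12\}.$$

This set is closed and nowhere dense, and its area $|D|$ is positive. Choose $\varphi\in C^\infty(E)$ with $\varphi\ge0$ and zero set $D$. The phases whose orbits meet $D$ lie in a countable union of translates of $D$, which is meagre. For $k\ge1$, let

$$O_k:=\big\{y:\ \nu^y_\alpha\{\varphi<\alpha/k\}>|D|/2\text{ for some }\alpha\in(0,1/k)\big\}.$$

By Fatou's lemma, $O_k$ is open. It is dense, since the ergodic theorem gives $\nu^y_\alpha(D)\to|D|$ for almost every $y$. Lemma 5.2 applies to every $y\in\bigcap_kO_k$ whose orbit misses $D$. This model therefore has a Blackwell optimal policy for almost every phase, and no 0-discount optimal control for a residual set of phases.

## 7. Concluding remarks

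The exponential ergodicity assumed in [13] serves two purposes, which the results above separate. Exponential forgetting of the controlled state produces the hierarchy of optimality equations, and it does so in any environment. Passing from the hierarchy to Blackwell optimality requires only an ergodic theorem for the environment. By Theorem 5.2, this last requirement cannot be weakened if all models are to be covered.

Our hypotheses do not contain those of [13] in every respect. We allow drifts and rewards that are merely measurable in the state, and we compare with all admissible controls. However, we require $\sigma$ to be bounded and the reward to be dominated by the fourth root of a Lyapunov function satisfying Assumption 2.2(a). The proofs also rely on the environment being observed, uncontrolled, and independent of $B$. We make no claim for environments that react to the state or to the control.
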